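# A Short Proof of the Convergence of Sparsified Gradient Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** In TopK SGD, each node sends only the $K$ largest coordinates of its update and stores the remainder. The main theorem of Alistarh et al. (2018) turns any Lipschitz rate supermartingale for ordinary SGD into a bound on the failure probability of TopK SGD. Their proof constructs a new supermartingale from the whole gradient history.

We show that no such construction is needed. On every trajectory, the deviations from ordinary SGD steps add up to at most a constant times the total length of those steps. Applying this inequality at the hitting time gives the theorem, with the same constant, and also bounds the expected hitting time.

## 1 Introduction

Stochastic gradient descent (SGD) minimizes a function $f:\mathbb R^n\to\mathbb R$ by the iteration

$$x_{t+1}=x_t-\alpha\tilde G_t(x_t),\tag{1}$$

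where $\tilde G_t$ is a stochastic gradient and $\alpha>0$ is the step size. When $\tilde G_t$ is an average over $P$ nodes, every step requires an exchange of $n$-dimensional vectors. TopK SGD shortens each message to $K$ coordinates and carries the unsent part over to the next step [3, 12].

Alistarh, Hoefler, Johansson, Khirirat, Konstantinov and Renggli [1] proved a transfer principle for this algorithm. Suppose that an $H$-Lipschitz rate supermartingale $W$ certifies that (1) misses a target region for $T$ steps with probability at most $W_0/T$. Their main result [1, Theorem 1] says that TopK SGD misses the region with probability at most

$$\frac{W_0}{(1-\alpha HMC')\,T},$$

where $M^2$ bounds the second moment of the gradients and $C'$ measures the compression.

**Contribution.** We give a short proof of this theorem. The argument in [1] introduces an auxiliary iterate and bounds its distance from the model by a geometric convolution of past gradients. It then corrects $W$ by a double sum over the history, and verifies that the corrected process is a non-negative supermartingale.

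Our proof uses none of these objects. It has two steps.

1. We sum the one-step error recursion instead of solving it. This shows that the total deviation from SGD is at most $C'$ times the total length of the gradient steps.
2. That bound holds on every trajectory, so it holds at the truncated hitting time $\sigma$. Taking expectations gives $\mathbf E\sigma\le W_0+\alpha HMC'\,\mathbf E\sigma$, which we solve for $\mathbf E\sigma$.

Two points in the statement in [1] need to be read with care. We take rate supermartingales in the original sense of De Sa et al. [5], whose presentation [1] follows. We also normalize the analytic assumption as the proofs in [1] do, which differs by a factor of $P$ from its printed form. Appendix C shows that, on each point, the other reading makes the bound false.

**Related Work.** The closest arguments are those of [1] and its two predecessors on asynchronous SGD [2, 5]. All three construct a corrected supermartingale. We know of no other proof of the transfer theorem.

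**Error Feedback.** Stich et al. [13], Karimireddy et al. [8], and Stich and Karimireddy [14] analyze error feedback through an auxiliary iterate, in the manner of Mania et al. [9]. Nadiradze et al. [10] treat several nodes without the analytic assumption. Berg Thomsen et al. [4] find tight Lyapunov functions for smooth, strongly convex problems. These works give better guarantees for specific classes of objectives, but they do not transfer an arbitrary rate supermartingale.

**Analytic Techniques.** The one-step error recursion comes from [1], and the Lipschitz comparison with an SGD step from [1, 5]. We derive both again. Bounds on cumulative errors are familiar in error feedback, usually for squared norms in expectation [6, 14]. Summing up to a stopping time is the device behind Wald's identity [15] and additive drift [7]. Our observation is that a pathwise bound on unsquared norms, combined with this device, replaces the corrected supermartingale.

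## 2 Preliminaries

**Background and Assumptions.** All norms are Euclidean. Let $x^*$ minimize $f$, and let $S=\{x:\|x-x^*\|^2\le\epsilon\}$ be the success region. At step $t$, node $p$ draws a stochastic gradient $\tilde G_t^p$, independently of earlier steps. The average $\tilde G_t=\frac1P\sum_p\tilde G_t^p$ is unbiased and satisfies

$$\mathbf E\|\tilde G_t(x)\|^2\le M^2.\tag{2}$$

We write $\mathbf E_t$ for expectation conditional on the samples drawn before step $t$.

**Rate Supermartingales.** The following is Definition 1 of [5].

**Definition 1.** Non-negative functions $W_t(x_t,\dots,x_0)$ form a *rate supermartingale* for (1), with horizon $B$, if for all $t\le B$ and all $x_0,\dots,x_t$,

$$\mathbf E\,W_{t+1}\big(x_t-\alpha\tilde G_t(x_t),x_t,\dots,x_0\big)\le W_t(x_t,\dots,x_0),\tag{W1}$$

$$W_t(x_t,\dots,x_0)\ge t\quad\text{if } x_s\notin S\text{ for all } s<t.\tag{W2}$$

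We call $W$ *$H$-Lipschitz* if each $W_t$ is $H$-Lipschitz in its first argument.

## 3 The TopK SGD Algorithm

**Algorithm Description.** For $1\le K\le n$, the operator $\mathsf{TopK}$ keeps $K$ coordinates of largest magnitude and sets the others to zero. The model starts at a fixed point $v_0$, which is $0$ in [1], and the local errors start at $e_0^p=0$. Step $t\ge0$ computes

$$a_t^p=e_t^p+\alpha\tilde G_t^p(v_t),\qquad e_{t+1}^p=a_t^p-\mathsf{TopK}(a_t^p),$$

$$g_t=\frac1P\sum_{p=1}^P\mathsf{TopK}(a_t^p),\qquad v_{t+1}=v_t-g_t.$$

**Analysis Preliminaries.** Put $u_t=\alpha\tilde G_t(v_t)$ and $e_t=\frac1P\sum_p e_t^p$. Averaging over the nodes gives $e_{t+1}=e_t+u_t-g_t$. Each step is therefore an ordinary SGD step plus a deviation:

$$v_{t+1}=v_t-u_t+d_t,\qquad d_t=e_{t+1}-e_t.\tag{3}$$

Since $\mathsf{TopK}$ discards the $n-K$ smallest coordinates,

$$\|x-\mathsf{TopK}(x)\|\le\gamma\|x\|,\qquad\gamma=\sqrt{1-K/n}.\tag{4}$$

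### 3.1 An Analytic Assumption

As in [1], we assume throughout that truncation and averaging nearly commute.

**Assumption 1.** There is a constant $\kappa\ge0$ such that, at every step,

$$\|\mathsf{TopK}(e_t+u_t)-g_t\|\le\kappa\|u_t\|.$$

**Discussion.** The proofs in [1] apply this inequality with $\kappa=\xi/P$, and this choice gives exactly their constants below. The assumption is printed there with $\kappa=\xi$. Our results hold for either value, but one cannot assume $\kappa=\xi$ and conclude with $\xi/P$ (Example 1).

The proofs of the next two sections are in Appendices A and B.

## 4 Analysis in the Convex Case

**Technical Preliminaries.** Set

$$C'=\frac{2(\gamma+\kappa)}{1-\gamma}.$$

We need a single deterministic estimate.

**Lemma 1.** *On every trajectory and for every $s\ge0$,*

$$\sum_{t<s}\|d_t\|\le C'\sum_{t<s}\|u_t\|.$$

**The Convergence Bound.** Let $\tau=\inf\{t:v_t\in S\}$, and let $F_T=\{\tau>T\}$ be the event of failure up to time $T$.

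**Theorem 1.** *Let $W$ be an $H$-Lipschitz rate supermartingale for (1) with horizon $B$, and suppose that $\alpha HMC'<1$. For $1\le T\le B$, TopK SGD satisfies*

$$\mathbf E\min(\tau,T)\le\frac{W_0(v_0)}{1-\alpha HMC'},\qquad\text{and hence}\qquad\Pr[F_T]\le\frac{W_0(v_0)}{(1-\alpha HMC')\,T}.$$

The second inequality is [1, Theorem 1]. The first is stronger: when $B=\infty$, letting $T\to\infty$ bounds $\mathbf E\tau$.

The proof does not use convexity, and it uses (2) and (W1) only along the trajectory before time $\min(\tau,T)$. This matters because (2) cannot hold on all of $\mathbb R^n$ when $f$ is strongly convex [11]. With the logarithmic supermartingale of [5], we recover [1, Corollary 1].

**Corollary 1.** *Let $f$ be $c$-strongly convex, let $v_0\notin S$, and let (2) hold at the iterates before time $\min(\tau,T)$. If $0<\alpha<2(c\epsilon-\sqrt\epsilon MC')/M^2$, then*

$$\Pr[F_T]\le\frac{\epsilon}{\big(2\alpha c\epsilon-\alpha^2M^2-2\alpha\sqrt\epsilon MC'\big)T}\left(1+\log\frac{\|v_0-x^*\|^2}{\epsilon}\right).$$

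## 5 Analysis for the Non-Convex Case

For completeness, we also derive the non-convex bound of [1]. Here we follow the usual auxiliary-iterate argument [1, 8] and claim no new idea. Step $t$ now has size $\alpha_t\ge0$, so that $u_t=\alpha_t\tilde G_t(v_t)$.

**Theorem 2.** *Let $\nabla f$ be $L$-Lipschitz and let $K<n$. Suppose that $D\ge0$ and $\sum_{k=1}^t(2\gamma^2)^k\alpha_{t-k}^2\le D\alpha_t$ for all $t\ge1$. Then*

$$\sum_{t=0}^T\alpha_t\,\mathbf E\|\nabla f(v_t)\|^2\le2\big(f(v_0)-f(x^*)\big)+\Big(LM^2+L^2M^2(1+\kappa/\gamma)^2D\Big)\sum_{t=0}^T\alpha_t^2.$$

The bound in [1, Theorem 2] has twice these constants, and its sums start at $t=1$. Its telescoping argument treats step 1 as the first step, which is the case $\alpha_0=0$ here. More generally, it follows from Theorem 2 whenever $\alpha_0^2\le\sum_{t=1}^T\alpha_t^2$, for example with a constant step size.

## 6 Discussion

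**The Entry Step.** Condition (W2) includes the step at which $S$ is first entered. The wording of [1] also admits a weaker reading, in which $W_t\ge t$ is required only if $x_t\notin S$ as well.

The two readings agree for every Lipschitz $W$ that keeps its previous value on entering $S$, which is the convention in the appendix of [1]. Indeed, fix a history outside $S$. Then $W_t$ is constant on $S$, at least $t$ outside $S$, and continuous, so it is at least $t$ everywhere. Under the weaker reading and without this convention, the bound can fail (Example 2).

**The Range of $K$.** The transfer theorem is informative only for mild compression. To see this, let $v_0\notin S$ and apply (W1), (2) and the Lipschitz property to the constant sequence:

$$W_{t+1}(v_0,\dots,v_0)\le W_t(v_0,\dots,v_0)+\alpha HM.$$

Thus $T\le W_0(v_0)+\alpha HMT$, under either reading of (W2). If $C'\ge1$, the probability bound of Theorem 1 is therefore at least $1$. With the worst-case value of $\gamma$ in (4), this happens whenever $K\le8n/9$. The limitation lies in the statement of the theorem and applies to any proof of it.

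## 7 Conclusions

The transfer theorem for TopK SGD follows from one summed recursion, evaluated at a stopping time. The only property of the algorithm that enters is Lemma 1. The same bound therefore holds for any method whose cumulative deviation from SGD is at most $C'$ times the cumulative length of its gradient steps.

## Appendix A: Analysis for the Convex Case

**Proof of Lemma 1.** Since $e_{t+1}=(e_t+u_t)-g_t$, inequality (4) and Assumption 1 give

$$\|e_{t+1}\|\le\gamma\|e_t+u_t\|+\kappa\|u_t\|\le\gamma\|e_t\|+(\gamma+\kappa)\|u_t\|.\tag{5}$$

Summing over $t<s$ and using $e_0=0$, we get $(1-\gamma)\sum_{t\le s}\|e_t\|\le(\gamma+\kappa)\sum_{t<s}\|u_t\|$. The claim follows because $\sum_{t<s}\|e_{t+1}-e_t\|\le2\sum_{t\le s}\|e_t\|$. ∎

### A.1 The Main Result

**Proof of Theorem 1.** Write $\sigma=\min(\tau,T)$ and $w_t=W_t(v_t,\dots,v_0)$. The event $\{t<\sigma\}$ is determined before the samples of step $t$ are drawn. On this event,

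$$\mathbf E_t\,w_{t+1}\le w_t+H\,\mathbf E_t\|d_t\|\qquad\text{and}\qquad\mathbf E_t\|u_t\|\le\alpha M.$$

The first bound follows from (3), the Lipschitz property and (W1), and the second from (2). Multiply each by the indicator of $\{t<\sigma\}$, take expectations, and sum over $t<T$. This gives the second and fourth inequalities in

$$\begin{aligned}
\mathbf E\,\sigma\le\mathbf E\,w_\sigma&\le w_0+H\,\mathbf E\sum_{t<\sigma}\|d_t\|\\
&\le w_0+HC'\,\mathbf E\sum_{t<\sigma}\|u_t\|\le w_0+\alpha HMC'\,\mathbf E\,\sigma.
\end{aligned}$$

The first inequality is (W2), and the third is Lemma 1 with $s=\sigma$. Since $\mathbf E\sigma\le T$ is finite, we obtain $\mathbf E\sigma\le w_0/(1-\alpha HMC')$. Finally, $\sigma=T$ on $F_T$, so $T\Pr[F_T]\le\mathbf E\sigma$. ∎

### A.2 The Explicit Rate

**Proof of Corollary 1.** We use the function from [5]. Put $A=2\alpha c\epsilon-\alpha^2M^2$ and $H=2\sqrt\epsilon/A$. The condition on $\alpha$ gives $A>0$ and $\alpha HMC'<1$. Define

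$$\phi(x)=\frac\epsilon A\,\ell\!\left(\frac{\|x-x^*\|^2}{\epsilon}\right),\qquad\ell(z)=\begin{cases}z,&z\le1,\\1+\log z,&z\ge1.\end{cases}$$

Differentiating in $r=\|x-x^*\|$ shows that $\phi$ is $H$-Lipschitz.

Let $x\notin S$ satisfy (2), and put $y=x-\alpha\tilde G_t(x)$. Strong convexity gives $\langle\nabla f(x),x-x^*\rangle\ge cr^2$. Since $r^2>\epsilon$,

$$\mathbf E\|y-x^*\|^2-r^2\le-2\alpha cr^2+\alpha^2M^2\le-Ar^2/\epsilon.$$

The concave function $\ell$ lies below its tangent at $r^2/\epsilon$, so $\mathbf E\phi(y)\le\phi(x)-1$.

Now set $W_t=s+\phi(x_s)$, where $s$ is the smaller of $t$ and the first index at which the sequence lies in $S$. This $W$ is non-negative and $H$-Lipschitz. It satisfies (W2), and it satisfies (W1) wherever (2) holds. Apply Theorem 1 with $W_0(v_0)=\phi(v_0)$. ∎

## Appendix B: Analysis for the Non-Convex Case

**Proof of Theorem 2.** Put $q=(1+\kappa/\gamma)^2$. Squaring (5) gives $\|e_{t+1}\|^2\le2\gamma^2(\|e_t\|^2+q\|u_t\|^2)$. By induction,

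$$\mathbf E\|e_t\|^2\le qM^2\sum_{k=1}^t(2\gamma^2)^k\alpha_{t-k}^2\le qM^2D\alpha_t.$$

By (3), the sequence $x_t=v_t-e_t$ satisfies $x_0=v_0$ and $x_{t+1}=x_t-u_t$. Smoothness, unbiasedness and the inequality $-2\langle a,b\rangle\le\|a-b\|^2-\|b\|^2$ give

$$\begin{aligned}
2\,\mathbf E[f(x_{t+1})-f(x_t)]&\le-2\alpha_t\mathbf E\langle\nabla f(x_t),\nabla f(v_t)\rangle+LM^2\alpha_t^2\\
&\le-\alpha_t\mathbf E\|\nabla f(v_t)\|^2+\alpha_tL^2\,\mathbf E\|e_t\|^2+LM^2\alpha_t^2.
\end{aligned}$$

Insert the bound on $\mathbf E\|e_t\|^2$, sum over $0\le t\le T$, and use $f(x_{T+1})\ge f(x^*)$. ∎

## Appendix C: Two Examples

These examples justify our reading of [1]. The proofs above do not depend on them.

In both, $n=100$, $K=99$ and $v_0=0$, so $\gamma=1/10$. Let $x^*=(R,0,\dots,0)$ and $b=(0,1,\dots,1)$, and set

$$f(x)=\sqrt{1+\|x-x^*\|^2},\qquad\tilde G_t^p(x)=\nabla f(x)+Z_t^p\,b,$$

where the $Z_t^p$ are independent and symmetric. We have $\|\nabla f\|<1$ and $0\prec\nabla^2f\preceq I$. Thus $f$ is strongly convex on every ball, and (2) will hold everywhere. As noted in Section 4, no example can have both properties globally.

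**Example 1 (the factor $1/P$).** Take $R=2$, $\epsilon=1$, $\alpha=1/10$, $T=200$ and $Z_t^p=\pm202$. For large $P$, the averaged noise vector has second moment at most $1/100$, so we may take $M=1.01$.

Outside $S$, an SGD step reduces the expected distance to $x^*$ by at least $\alpha(1/\sqrt2-1/10)>1/20$. Hence $W_t=s+20\|x_s-x^*\|$, with $s$ as in Appendix A.2, is a rate supermartingale with $H=20$ and $W_0(0)=40$.

By induction on $t<T$, the first coordinate of $a_t^p$ has magnitude at most $200\alpha$, all others have magnitude at least $201\alpha$, and every node discards exactly the first. The first coordinates of $v_0,\dots,v_T$ are therefore zero. It follows that $\Pr[F_T]=1$, and that $\|\nabla f(v_t)\|^2\ge4/5$ for $t\le T$.

During these steps, both $g_t$ and $\mathsf{TopK}(e_t+u_t)$ lie within $200\alpha$ of $e_t+u_t$. The iterates stay in a ball independent of $P$, and $\|u_t\|\ge\alpha|\partial_1f(v_t)|=2\alpha/f(v_t)$. So Assumption 1 holds throughout the run with a constant $\xi$ independent of $P$. To extend it to all later steps, switch off the noise at time $T$; the nodes then hold identical vectors.

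Now substitute $\xi/P$ for $\kappa$ and let $P\to\infty$. Then $C'\to2/9$, and the claimed bound on $\Pr[F_T]$ falls below $1/2$. The bound of [1, Theorem 2] on the average squared gradient, with $L=1$ and $D=1/490$, also falls below $1/2$. Both bounds fail.

**Example 2 (the entry step).** Take $P=1$, $\kappa=0$, $\alpha=1$, $R=1000$, $\sqrt\epsilon=999.6$ and $B=T=1$. Let $Z_t^1$ equal $1$ or $-1$ with probability $1/200$ each, and $0$ otherwise. Then (2) holds with $M=\sqrt2$. Define

$$W_1(x_1,x_0)=2\max\{\|x_1-x^*\|-999.1,\,0\},\qquad W_0(x)=\mathbf E\,W_1\big(x-\tilde G_0(x),x\big),$$

and $W_t=0$ for $t\ge2$.

These functions satisfy (W1) and the weaker reading of (W2). They are $2$-Lipschitz, because $x\mapsto x-\nabla f(x)$ is $1$-Lipschitz. Moreover, $\alpha HMC'=4\sqrt2/9<1$.

Every SGD step from $0$ ends within $\sqrt{999.01^2+99}<999.1$ of $x^*$. Hence $W_0(0)=0$, and the bound would give $\Pr[F_1]=0$. However, when $Z_0^1\ne0$, the operator $\mathsf{TopK}$ discards the first coordinate, so $\|v_1-x^*\|\ge1000$. Therefore $\Pr[F_1]\ge1/100$.
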